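# The price of Euclidean symmetry for SMCDiff: particle bounds for motif-scaffolding with exact diffusion models

Claude

*Autonomous unpublished manuscript*

## Abstract

SMCDiff builds a protein scaffold around a motif by particle filtering with an unconditional diffusion model. Its original guarantee concerns infinitely many particles. We show that symmetry of the model forces the number of particles to grow polynomially with the size of the protein. We assume an exact model, a contiguous motif of fixed size, a fixed final noise level, and a polynomially bounded $T$-step schedule whose noise level at most halves per step.

1. Take *any* distribution of $N$-residue chains with bounded bonds, translated uniformly over a ball of radius at least $N^{3/2}$. With $o(N^{3/2}/\log^3N)$ particles and any unbiased resampling rule, every returned backbone is broken with high probability. For multinomial resampling, a geometric schedule, and moves conditioned on the new motif, $TN^{3/2}$ particles are necessary and sufficient up to logarithms.
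2. Centering the data does not remove the obstruction. Take *any* rotation-invariant distribution of radius $R\le N$, and a motif at distance of order $R$ from the center. Up to logarithms, $R^{2/3}$ particles are necessary. This exponent cannot be raised under the hypotheses of our theorem.

## 1 Introduction

Many protein design tasks begin with a short functional fragment, the *motif*, and ask for a much longer *scaffold* that holds it in place. Trippe et al. (2023) treat this as conditional sampling in two stages. They fit a diffusion model of backbones with an E(3)-equivariant network, and then condition it on the motif with a particle filter, SMCDiff. They prove that SMCDiff is exact in the limit of many particles if the model is exact. With 64 particles, they scaffold a training-set motif with up to 80 residues.

How far could a better model extend this range? We show that even a perfect model leaves a barrier, because the two stages work against each other. A symmetric model has no preferred pose, so each particle must pick one. A long scaffold commits to its pose while the small motif is still hidden by noise. Once the motif is visible, it cannot drag the scaffold far. The filter then succeeds only if some particle happened to start near the right place.

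Our contributions are as follows. The standing assumptions are in Sections 2 and 4.

1. For any data distribution with a bounded motif, we bound the probability that SMCDiff returns an unbroken chain (Proposition 3.1). The bound holds for every unbiased resampling rule and does not weaken as steps are added.
2. We give a sufficient number of particles in terms of a covering number (Proposition 3.2).
3. For chains whose position is spread over a large ball, these bounds give the same exponent $3/2$ for every distribution of shapes (Theorem 4.1). For rotation-invariant models of radius $R$ and motifs near the surface, they give a lower bound of about $R^{2/3}$ and an example that attains it (Theorem 4.2).

### 1.1 Related work

**Guarantees for particle-based conditioning.** SMCDiff adds resampling to the replacement method of Song et al. (2021). Wu et al. (2023) and Cardoso et al. (2024) give other asymptotically exact samplers. Strasman et al. (2026) prove finite-particle upper bounds that also account for model error. These works do not give a necessary number of particles as a function of scaffold length.

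**Lower bounds.** Bengtsson et al. (2008) and Chatterjee and Diaconis (2018) study a single importance sampling step. Gupta et al. (2024) prove cryptographic hardness of diffusion posterior sampling for specially constructed distributions. Golowich et al. (2026) show that myopic particle filters need a number of particles nearly logarithmic in the horizon in the worst case.

Closest to our dependence on $T$, Zhu et al. (2026) construct a one-dimensional Brownian example in which multinomial resampling with $K\ge T$ particles has error of order $T/K$. Our bounds apply to every distribution in a symmetry class and give error tending to one. They also show that the factor $T$ multiplies a power of the scaffold length, although the observation has fixed dimension.

**Symmetry in motif-scaffolding.** The idea that fixing the motif's pose hurts a sampler is not ours. Wu et al. (2023) remove its translation and average over its rotations. Young and Akyildiz (2024) use pose-invariant potentials. Their evidence on this point is empirical. To our knowledge, the cost of a fixed pose had not been proved or quantified.

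**Techniques.** We use the size-biased particle system familiar from Del Moral (2004) and Andrieu et al. (2010). We compare it with the actual run by Rényi composition, as in differential privacy (Bun and Steinke, 2016; Mironov, 2017). Loss of ancestors under multinomial resampling is well known (Jacob et al., 2015). We prove each of these tools in the form that we need.

## 2 Preliminaries

### 2.1 The motif-scaffolding problem

Let $Z\in(\mathbb R^3)^N$ be a random backbone with law $\mu$. The motif $\mathcal M$ is a block of $m$ consecutive residues, and the scaffold $\mathcal S$ is the rest. A *bond* joins two consecutive residues. We write $A=Z_{\mathcal M}$ and assume that $A$ lies in a set $\mathcal A\subset\mathbb R^{3m}$ of diameter at most $D$.

### 2.2 Exact diffusion models and SMCDiff

Fix noise levels $0<\sigma_0<\dots<\sigma_T$ with $\sigma_t\le2\sigma_{t-1}$. For a standard Brownian motion $\Gamma$ independent of $Z$, set
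$$(Y^t,X^t)=Z+\Gamma(\sigma_t^2),$$
where $Y^t$ is the motif part and $X^t$ the scaffold part. This is the usual forward process after rescaling each step. The data are $(Y^0,X^0)$, so $\sigma_0$ is their resolution. We write $q$ for the law of this process and for its densities.

> **Algorithm 1: SMCDiff with an exact model.** Input: motif $Y^0$ and number of particles $K$.
>
> 1. Diffuse $Y^0$ forward to obtain $Y^1,\dots,Y^T$.
> 2. Draw $X_1^T,\dots,X_K^T$ independently from $q(x^T\mid Y^T)$.
> 3. For $t=T,\dots,1$:
>    - Set $w_k=q(Y^{t-1}\mid Y^t,X_k^t)$.
>    - Resample $K$ children according to these weights.
>    - Move each child of particle $k$ independently by $q(x^{t-1}\mid X_k^t,Y^t,Y^{t-1})$.
> 4. Return the backbones $(Y^0,X_k^0)$ for $k=1,\dots,K$.

We call this the *conditional version*. The *marginal version* initializes from $q(x^T)$ and moves by $q(x^{t-1}\mid X_k^t,Y^t)$. With $K=1$ it is the replacement method. The two versions agree when the initial law and the reverse kernels factorize over motif and scaffold, as in the consistency proof of Trippe et al. Exact kernels need not factorize. Our lower bounds cover both versions, and our upper bounds concern the conditional version.

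A resampling rule is *unbiased* if it uses only the weights and fresh randomness, and gives particle $k$ an average of $Kw_k/\sum_jw_j$ children. Multinomial, residual and systematic resampling all qualify. Trippe et al. use residual resampling. All rules in this paper are unbiased.

Let $P_a$ be the law of a run with input $Y^0\sim\mathcal N(a,\sigma_0^2I)$, and let $P$ be the law with input $Y^0\sim q$. For a uniformly chosen output scaffold $\hat X$, define
$$\mathrm{err}=\mathbb E_P\,\mathrm{TV}\big(P(\hat X\in\cdot\mid Y^0),\ q(X^0\in\cdot\mid Y^0)\big).$$

## 3 Necessary and sufficient numbers of particles

### 3.1 SMCDiff can select a scaffold but cannot drag it far

Suppose that $\sigma_0\le D$, and let $L$ satisfy
$$L\ge\max\{6,\ 2\log K,\ 4\log(D/\sigma_0)\},\qquad \sigma_T\ge4D\sqrt L. \tag{1}$$
Let $\tau$ be the least $t$ with $\sigma_t\ge D\sqrt L$, and let $\tau'$ be the least $t$ with $\sigma_t\ge2\sigma_\tau$. At these noise levels the motif is barely visible.

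**Proposition 3.1.** *Assume (1). Let $i$ be an end residue of the motif that is adjacent to a run of $\ell$ scaffold residues. Let $\mathcal I_b$ be the event that some returned backbone has all bonds of length at most $b$. For either version of Algorithm 1 and any law $\nu$ on $\mathcal A$,*
$$\int P_a(\mathcal I_b)\,\nu(da)\le eK\sup_{z\in\mathbb R^3}\nu\{a:|a_i-z|\le h\}+2Le^{-L/2},$$
*where*
$$h=b\ell+\frac{56DL}{\sqrt\ell}+2\sigma_0\sqrt L.$$
*For multinomial resampling, the factor $K$ may be replaced by $2+4K/(\tau'-\tau)$.*

In other words, the filter does about as well as $K$ guesses at the motif's position, made without seeing it, with tolerance $h$. The term $b\ell$ is the distance that $\ell$ bonds can span. The second term bounds how far the centroid of those $\ell$ residues moves after time $\tau'$, under replacement and selection together. The proof, in Appendix A, assumes no regularity of the score.

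### 3.2 A covering number of particles is enough

Call $W$ a *summary* if it is a function of $(Z,Y^0)$ and if $X^0$ and $Y^0$ are independent given $W$. For example, $A$ is a summary.

**Proposition 3.2.** *Let $W$ be a summary. Suppose that each pair $(t,y)$ is assigned at most $H$ disjoint sets of values of $W$, called cells, with the following properties.*

1. *If $w,w'$ lie in the same cell of $(t,y)$, then $\int q(x^t\mid w)^2/q(x^t\mid w')\,dx^t\le e^2$.*
2. *With probability at least $1-\delta$, $W$ lies in a cell of $(t,Y^t)$ for every $t$.*

*Then the conditional version with multinomial or residual resampling satisfies*
$$\mathrm{err}\le\delta+4\left(\frac{H(T+1)}{K}\right)^{1/3}.$$

The cells count the motifs that the noisy scaffold can distinguish, among those still compatible with the noisy motif. We leave the proof to Appendix B.

## 4 The price of symmetry

We now fix $m$, $\sigma_0$, a bond length $b_0>0$ and an exponent $\gamma$, and take $N$ sufficiently large. The theorems involve a radius $R\ge2$, and we assume
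$$R\log N\le\sigma_T\le N^\gamma,\qquad T\le N^\gamma. \tag{2}$$
Constants $c,C$ depend only on $m,\sigma_0,b_0,\gamma$. Constants $c_\varepsilon,C_\varepsilon$ also depend on $\varepsilon\in(0,1)$.

A backbone is *broken* if it has a bond longer than $\log N$. Let $\mathcal I$ be the event that at least one returned backbone is unbroken. If the bonds of $Z$ are at most $b_0$, a Gaussian tail bound shows that a true sample is broken with probability at most $1/N$. In that case
$$\mathrm{err}\ge1-P(\mathcal I)-1/N. \tag{3}$$

Both lower bounds hold with $K_{\rm eff}=K$ for every unbiased rule. For multinomial resampling and a geometric schedule (constant $\sigma_t/\sigma_{t-1}$), they also hold with
$$K_{\rm eff}=1+\frac{K\log N}{T}.$$

### 4.1 Translations cost $N^{3/2}$ particles

No probability law is exactly translation-invariant, so we spread the position over a large ball.

**Theorem 4.1.** *Let $U$ be any random chain with bonds at most $b_0$ and with its first motif residue at the origin. Let $V$ be independent of $U$ and uniform on a ball of radius $R\ge N^{3/2}$. Set $Z_j=U_j+V$, and assume (2).*

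*(a) For either version of Algorithm 1,*
$$P(\mathcal I)\le C\,K_{\rm eff}\,\frac{\log^3N}{N^{3/2}}.$$

*(b) The conditional version with multinomial or residual resampling has $\mathrm{err}\le\varepsilon$ whenever $K\ge C_\varepsilon T(N\log N)^{3/2}$.*

Consider the conditional version with multinomial resampling and a geometric schedule. By (3), the least $K$ that achieves error $\varepsilon$ satisfies
$$c_\varepsilon\,\frac{TN^{3/2}}{\log^4N}\ \le\ K\ \le\ C_\varepsilon\,TN^{3/2}\log^{3/2}N.$$
The constants do not depend on the law of $U$. One memorized fold and a random coil have the same complexity up to logarithms.

Restarts do not help. By a union bound, finding one unbroken chain with constant probability needs $cN^{3/2}/\log^3N$ particles in total over any fixed collection of runs. This remains true if the outputs are screened perfectly.

### 4.2 Rotations cost at least $R^{2/3}$ particles

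Trippe et al. center their training data, which leaves the rotations.

**Theorem 4.2.** *Assume (2).*

*(a) Let $\mu$ be any rotation-invariant law whose motif residues lie within distance $R\le N$ of the origin. Let $a$ be any motif in the same ball. Let $i$ be its end residue next to the longer part of the scaffold, and suppose that $r=|a_i|>0$. For either version of Algorithm 1,*
$$P_a(\mathcal I)\le C\,K_{\rm eff}\left(\frac Rr\right)^2\frac{\log^2N}{R^{2/3}}.$$

*(b) For $R\le\sqrt N$ there is a centered, rotation-invariant $\mu$ with $m=1$ and $|A|=R$, whose bonds are all at most $7$ with probability at least $1-1/N$, with the following property. The conditional version with multinomial or residual resampling has $\mathrm{err}\le\varepsilon$ whenever $K\ge C_\varepsilon TR^{2/3}\log^5N$.*

Part (a) holds for each individual motif, including motifs from the training set. For a globular ensemble and a surface motif, $r$ and $R$ are both of order $N^{1/3}$. An unbroken chain then requires $N^{2/9-o(1)}$ particles. Since $T$ can be of order $\log N$, part (b) shows that the exponent $2/3$ cannot be raised under the hypotheses of (a). Both theorems are proved in Appendix C.

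## 5 Discussion

In the settings of Section 4, no fixed number of particles scaffolds a fixed-size motif at all lengths, even with an exact model.

**Other samplers.** Our lower bounds concern Algorithm 1. They do not show that conditional sampling is hard. In particular, they do not cover gradient guidance, pose-invariant potentials, or rigid realignment of the scaffold. They show that changing the unbiased resampling rule or refining the schedule cannot take the place of such modifications.

**Modeling limitations.** We use exact reverse kernels and exact initialization. For bounded $Z$, initializing from $\mathcal N(0,\sigma_T^2I)$ changes any probability by at most $\sqrt K\sup|Z_{\mathcal S}|/(2\sigma_T)$, by Pinsker's inequality. We make no claim about learned kernels, or about whether sequence design and refolding could repair a break. The constants are too large to predict the observed limit of 80 residues. The example in Theorem 4.2(b) is not self-avoiding.

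**Dependence on the number of steps.** We prove that the factor $T$ is necessary only for multinomial resampling with a geometric schedule. For residual resampling, our bounds differ by this factor and by logarithms. They therefore determine the exponent in Theorem 4.1 when $T=N^{o(1)}$.

# Appendix

## A The lower bound: lemmas and proof of Proposition 3.1

**Notation.** Time runs from $T$ down to $0$. Let $\mathcal F_t$ be generated by $Y^{t:T}$ and by the particles and their genealogy down to time $t$. The *lineage* of a particle at time $t$ consists of $Y^{t:T}$ together with its own position and those of its ancestors.

For a standard Gaussian vector $\xi$ and a linear map $\Pi$ into $\mathbb R^3$ of operator norm at most one, Gaussian concentration gives
$$\Pr(|\Pi\xi|>\sqrt3+v)\le e^{-v^2/2},\qquad v\ge0. \tag{4}$$

### A.1 Changing the law of the motif

Under $P_a$ we have $Y^T\sim\mathcal N(a,\sigma_T^2I)$. Down to time $t$, the particles use only $Y^{t:T}$ and independent randomness. So the law of $Y^{t-1}$ given $\mathcal F_t$ is the Brownian bridge step
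$$\mathcal N\left(a+\frac{\sigma_{t-1}^2}{\sigma_t^2}(Y^t-a),\ \ \sigma_{t-1}^2\Big(1-\frac{\sigma_{t-1}^2}{\sigma_t^2}\Big)I\right).$$
Call a conditional law for $Y^T$ or $Y^{t-1}$ *admissible* if it is a mixture of the corresponding Gaussians over $a\in\mathcal A$. The mixing law may depend on anything drawn earlier.

Under $q$, the motif path and the scaffold path are independent given $A$. Hence all of the following are admissible:
$$q(y^T),\qquad q(y^T\mid x^T),\qquad q(y^{t-1}\mid y^t,x^t),\qquad q(y^{t-1}\mid y^t,x^t,x^{t-1}).$$

**Lemma A.1.** *Let $Q$ and $Q'$ generate the same variables in the same order. Suppose that both use admissible conditional laws for $Y^T,\dots,Y^t$, and that they use identical conditional laws for all other variables. Put $B=D/\sigma_t$. For every event $E$ and $v\ge0$,*
$$Q'(E)\le e^{-(v+B)^2/2}\quad\Longrightarrow\quad Q(E)\le e^{-v^2/2}. \tag{5}$$
*If $\sigma_t\ge D\sqrt L$, then also*
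$$Q(E)\le e\max\{Q'(E),e^{-L/2}\}. \tag{6}$$

*Proof.* Let $\alpha>1$. The Gaussian densities $f_a,f_{a'}$ for the draw of $Y^s$ satisfy
$$\int f_a^\alpha f_{a'}^{1-\alpha}=\exp\big(\alpha(\alpha-1)\lambda_s|a-a'|^2/2\big),$$
where $\lambda_T=\sigma_T^{-2}$ and $\lambda_s=\sigma_s^{-2}-\sigma_{s+1}^{-2}$ for $s<T$. The map $(f,g)\mapsto f^\alpha g^{1-\alpha}$ is jointly convex. So the same integral for two admissible laws is at most $\exp(\alpha(\alpha-1)\lambda_sD^2/2)$.

Integrate out the variables from last to first. Since $\sum_{s\ge t}\lambda_s=\sigma_t^{-2}$, we get
$$\mathbb E_{Q'}(dQ/dQ')^\alpha\le e^{\alpha(\alpha-1)B^2/2}.$$
Hölder's inequality now gives $Q(E)\le e^{(\alpha-1)B^2/2}Q'(E)^{1-1/\alpha}$. Taking $\alpha=1+v/B$ proves (5), the case $v=0$ being trivial.

For (6), write the maximum as $e^{-u^2/2}$ with $0\le u\le\sqrt L$, so that $uB\le1$. If $u\ge B$, then (5) gives $Q(E)\le e^{-(u-B)^2/2}\le e^{1-u^2/2}$. If $u<B\le1$, then $e^{1-u^2/2}\ge1$. ∎

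### A.2 A particle system that generates its own motif

Define $P^*$ by changing only the law of the motif. Draw $Y^T\sim q$. Given $\mathcal F_t$, draw $Y^{t-1}$ from the density
$$\bar w_t(y)=\frac1K\sum_kq(y^{t-1}=y\mid Y^t,X_k^t).$$
These laws are admissible, so Lemma A.1 applies to $P_a$ and $P^*$ on $\mathcal F_t$.

Let $p$ be the law $P^*$ in the case $K=1$. For the conditional version, $p=q$. For the marginal version, order the variables as $X^T,Y^T,X^{T-1},Y^{T-1},\dots$. Then $p$ and $q$ differ only in admissible motif steps. In both cases Lemma A.1 applies to $p$ and $q$.

**Lemma A.2.** *Under $P^*$, the lineage of a uniformly chosen particle at time $t$ has law $p$, restricted to times $t,\dots,T$.*

*Proof.* This holds at $t=T$. Let $\kappa_k(dx\mid y)$ be the move kernel for a child of particle $k$ when $Y^{t-1}=y$, and let $w_k(y)$ be the weight of that particle. For a nonnegative function $f$ of lineages, write $f_k(y,x)$ for its value on lineage $k$ extended by $(y,x)$. Given $\mathcal F_t$, unbiasedness shows that the expected sum of $f$ over the children is
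$$\int\bar w_t(y)\sum_k\frac{w_k(y)}{\bar w_t(y)}\int f_k(y,x)\,\kappa_k(dx\mid y)\,dy=\sum_k\iint f_k(y,x)\,\kappa_k(dx\mid y)\,w_k(y)\,dy.$$
Each term on the right is one transition of $p$. The claim follows by induction. ∎

**Lemma A.3.** *Assume (1), and fix $a\in\mathcal A$ and a map $\Pi$ as in (4). With $P_a$-probability at least $1-Le^{-L/2}$, every lineage at time $0$ satisfies $|\Pi(X^0-X^{\tau'})|\le56DL$.*

*Proof.* Set $t_0=0$. While $t_j<\tau$, let $t_{j+1}$ be the smaller of $\tau$ and the least $t$ with $\sigma_t\ge2\sigma_{t_j}$. After reaching $t_{J-1}=\tau$, set $t_J=\tau'$. The condition $\sigma_t\le2\sigma_{t-1}$ and (1) give
$$\sigma_{t_{j+1}}\le4\sigma_{t_j},\qquad\sum_{j<J}\sigma_{t_j}\le4D\sqrt L,\qquad J\le2+\log_2\frac{D\sqrt L}{\sigma_0}\le L.$$

Fix $j<J$ and put $B=D/\sigma_{t_j}$. Call a lineage at time $t_j$ *bad* if
$$|\Pi(X^{t_j}-X^{t_{j+1}})|>4\sigma_{t_j}(3\sqrt L+2B)=12\sigma_{t_j}\sqrt L+8D.$$
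We bound the probability of a bad lineage in four steps.

1. Under $q$, the increment is a centered Gaussian with variance at most $16\sigma_{t_j}^2$ per coordinate. By (4), $q(\text{bad})\le e^{-(2\sqrt L+2B)^2/2}$.
2. By (5), $p(\text{bad})\le e^{-(2\sqrt L+B)^2/2}$.
3. By Lemma A.2 and $K\le e^{L/2}$, some lineage is bad with $P^*$-probability at most $Kp(\text{bad})\le e^{-(\sqrt L+B)^2/2}$.
4. By (5) on $\mathcal F_{t_j}$, this event has $P_a$-probability at most $e^{-L/2}$.

Take a union bound over $j$. If no lineage is bad for any $j$, the total displacement is at most $48DL+8DJ\le56DL$. ∎

**Lemma A.4.** *Let $F$ be the number of particles at time $\tau'$ that have a descendant at time $\tau$, and let $n=\tau'-\tau$. For multinomial resampling, $\mathbb E_{P^*}F\le2+4K/n$.*

*Proof.* Assume $K\ge2$, since otherwise $F=1$. Fix a particle at time $\tau'$, and let $S_j$ count its descendants after $j$ steps. Given the past and the next motif, $S_{j+1}$ is binomial with parameters $K$ and $\omega$, where $\omega$ is the normalized weight of this family. Under $P^*$,
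$$\mathbb E[\omega\mid\mathcal F_{\tau'-j}]=\frac1K\sum_{k\in\text{family}}\int w_k(y)\,dy=\frac{S_j}K.$$
So $(S_j)$ is a nonnegative martingale with $S_0=1$. It ever exceeds $K/2$ with probability at most $2/K$.

For $\theta\in[0,1]$ and $S_j\le K/2$, the inequalities of Jensen and Bernoulli give
$$\mathbb E\big[(1-\theta)^{S_{j+1}}\mid\mathcal F_{\tau'-j}\big]\ge(1-\theta S_j/K)^K\ge(1-\theta/2)^{2S_j}.$$
Define $\theta_0=1$ and $\theta_{j+1}=\theta_j-\theta_j^2/4$. Then $1/\theta_{j+1}\ge1/\theta_j+1/4$, so $\theta_n\le4/n$.

By the last display, $(1-\theta_{n-j})^{S_j}$ is a submartingale when stopped at the first $j$ with $S_j>K/2$. With the convention $0^0=1$, its unstopped value at $j=n$ is the indicator of $\{S_n=0\}$. Hence
$$1-\theta_n\le P^*(S_n=0)+2/K.$$
Each family therefore survives with probability at most $4/n+2/K$. Sum over the $K$ families. ∎

### A.3 Proof of Proposition 3.1

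Let $\bar x$ denote the centroid of the $\ell$ residues next to $i$ in a scaffold $x$. The map $\Pi x=\sqrt\ell\,\bar x$ has operator norm one.

On $\mathcal I_b$, some output satisfies $|\bar X_k^0-Y_i^0|\le b\ell$. By (4), $|Y_i^0-a_i|\le2\sigma_0\sqrt L$ except with probability $e^{-L/2}$.

Let $E_a\in\mathcal F_\tau$ be the event that one of the $F$ particles at time $\tau'$ with descendants at time $\tau$ has its centroid within distance $h$ of $a_i$. Lemma A.3 and then (6) give
$$P_a(\mathcal I_b)\le P_a(E_a)+(L+1)e^{-L/2}\le eP^*(E_a)+2Le^{-L/2}.$$
The law $P^*$ does not depend on $a$. By Fubini's theorem and a union bound over the $F$ centroids,
$$\int P^*(E_a)\,\nu(da)\le\mathbb E_{P^*}[F]\,\sup_z\nu\{a:|a_i-z|\le h\}.$$
Finally, use $F\le K$ or Lemma A.4. ∎

## B The upper bound: proof of Proposition 3.2

**Reduction to a likelihood ratio.** Under $P$, the law of $Y^{t-1}$ given $\mathcal F_t$ is $q(\cdot\mid Y^t)$. So the density of $P^*$ with respect to $P$ on $\mathcal F_t$ is
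$$\Lambda_t=\prod_{s=t+1}^T\frac{\bar w_s(Y^{s-1})}{q(Y^{s-1}\mid Y^s)}.$$
This is a nonnegative $P$-martingale of mean one. Thus $P(\max_t\Lambda_t>u)\le1/u$ for $u\ge1$.

By Lemma A.2, $(Y^0,\hat X)$ has law $q$ under $P^*$. The marginal of $Y^0$ is the same under $P$, so
$$\mathrm{err}\le\mathrm{TV}(P,P^*)=\mathbb E_P(1-\Lambda_0)_+.$$

**A second martingale.** Extend $P$ by drawing $(W,Y^{0:T})$ from $q$ and running the particles with independent randomness. Let $\mathcal G_{T+1}$ be generated by $(W,Y^{0:T})$, and let $\mathcal G_t=\mathcal G_{T+1}\vee\mathcal F_t$. Note that $\Lambda_t$ is $\mathcal G_{t+1}$-measurable.

Write $\eta_t(f)=K^{-1}\sum_kf(X_k^t)$ and $\pi_t(x)=q(x^t=x\mid Y^t)$. Let $g_t$ be the Gaussian density of the forward scaffold increment. Bayes' rule gives
$$\frac{q(x^{t-1}=x',Y^{t-1}\mid x^t=x,Y^t)}{q(Y^{t-1}\mid Y^t)}=\frac{\pi_{t-1}(x')\,g_t(x-x')}{\pi_t(x)}.$$
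Let $\Phi_tf(x)$ be the integral of $f(x')$ against this kernel. For $f\ge0$, unbiasedness gives
$$\mathbb E[\Lambda_{t-1}\eta_{t-1}(f)\mid\mathcal G_t]=\Lambda_t\eta_t(\Phi_tf).$$
Since $\int\pi_t\,\Phi_tf=\int\pi_{t-1}f$, induction yields
$$\mathbb E[\Lambda_t\eta_t(f)\mid\mathcal G_{T+1}]=\int\pi_tf. \tag{7}$$

Set $\psi_t(x)=q(x^t=x\mid W)/\pi_t(x)$. Then $\Phi_t\psi_{t-1}=\psi_t$ and $\int\pi_T\psi_T=1$. Hence $M_t=\Lambda_t\eta_t(\psi_t)$, with $M_{T+1}=1$, is a martingale for $(\mathcal G_t)$.

Because $W$ is a summary, $\mathbb E[q(x^0\mid W)\mid\mathcal F_0]=q(x^0\mid Y^0)$. So $\mathbb E[M_0\mid\mathcal F_0]=\Lambda_0$, and Jensen's inequality gives
$$\mathrm{err}\le\mathbb E(1-M_0)_+. \tag{8}$$

**Using the cells.** Put $\chi_t=\int\pi_t\psi_t^2$, and let $E$ be the event in property 2. Condition on $Y^t=y$, and let $\rho$ be the conditional law of $W$. For a cell $\mathcal C$ of $(t,y)$ with $\rho(\mathcal C)>0$, we have $\pi_t(x)\ge\int_{\mathcal C}q(x^t=x\mid w')\,\rho(dw')$.

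Convexity of $z\mapsto1/z$ and property 1 then give $\chi_t\le e^2/\rho(\mathcal C)$ whenever $W\in\mathcal C$. Summing over the cells,
$$\mathbb E[\chi_t\mathbf 1_E]\le e^2H. \tag{9}$$

**Variance.** Under multinomial or residual resampling, the particles at time $t$ can be listed so that they are independent given $\mathcal G_{t+1}$. Therefore
$$\mathrm{Var}(M_t\mid\mathcal G_{t+1})\le\frac{\Lambda_t^2}K\,\mathbb E[\eta_t(\psi_t^2)\mid\mathcal G_{t+1}].$$
Define
$$\tilde M=1+\sum_{t=0}^T(M_t-M_{t+1})\,\mathbf 1\{\Lambda_t\le u\}.$$
Its terms are martingale differences, and $E\in\mathcal G_{T+1}$. By (7) and (9),
$$\mathbb E[\mathbf 1_E(\tilde M-1)^2]\le\frac uK\sum_{t=0}^T\mathbb E[\chi_t\mathbf 1_E]\le u\Delta,\qquad\text{where }\Delta=\frac{e^2H(T+1)}K.$$
We have $\tilde M=M_0$ unless $\max_t\Lambda_t>u$. So (8) gives
$$\mathrm{err}\le\delta+1/u+\sqrt{u\Delta}.$$
If $\Delta\le1$, take $u=\Delta^{-1/3}$ and use $2e^{2/3}<4$. If $\Delta>1$, the claimed bound exceeds one. ∎

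## C Proofs of the theorems

### C.1 Theorems 4.1(a) and 4.2(a)

We may assume $K\le N^{\gamma+2}$, since otherwise $K_{\rm eff}\ge N^2$ and both bounds are trivial. In both settings we may take $D=CR\ge\sigma_0$.

Let $L$ be a large constant multiple of $\log N$. By (2), condition (1) holds for large $N$, and $2Le^{-L/2}\le N^{-2}$. This term is absorbed by the claimed bounds. For a geometric schedule,
$$\tau'-\tau\ge\frac{T\log2}{\log(\sigma_T/\sigma_0)}\ge\frac{cT}{\log N},$$
which gives the second form of $K_{\rm eff}$. We apply Proposition 3.1 with $b=\log N$.

**Translations.** Let $\nu$ be the law of $A$. Take $\ell=\lceil(N-m)/2\rceil$ on the longer side of the motif. Since $N\le R/\sqrt N$, we have $h\le CR\log N/\sqrt N$. Given $U$, the point $A_i=U_i+V$ is uniform on a ball of radius $R$. Hence, for every $z$,
$$\nu\{a:|a_i-z|\le h\}\le(h/R)^3\le C\,\frac{\log^3N}{N^{3/2}}.$$
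This proves Theorem 4.1(a). ∎

**Rotations.** Let $\mathcal A$ be the set of all motifs with residues in the ball of radius $R$. Let $\nu$ be the law of a uniform rotation of $a$. The kernels of Algorithm 1 commute with rotations, and rotations preserve weights and bond lengths. So $P_{a'}(\mathcal I)=P_a(\mathcal I)$ for every $a'$ in the support of $\nu$.

Take $\ell=\lceil R^{2/3}\rceil$, which is at most $(N-m)/2$ for large $N$. Then $h\le CR^{2/3}\log N$. Under $\nu$, residue $i$ is uniform on the sphere of radius $r$. A ball of radius $h$ meets this sphere within a cap of chordal radius $2h$, whose area is at most $4\pi h^2$. The supremum in Proposition 3.1 is therefore at most
$$\frac{h^2}{r^2}\le C\,\frac{R^{4/3}\log^2N}{r^2}.$$
This proves Theorem 4.2(a). ∎

### C.2 Theorem 4.1(b)

Let $\zeta$ be obtained by subtracting $V$ from each residue of $Y^0$. Then $\zeta=U_{\mathcal M}+\sigma_0\xi$ for a standard Gaussian $\xi$. The pair $W=(V,\zeta)$ is a function of $(Z,Y^0)$ and determines $Y^0$, so it is a summary. Also $|U_{\mathcal M}|\le\beta:=m^{3/2}b_0$.

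Since $V$ is independent of $(U,\zeta)$,
$$q(x^t\mid v,\zeta)=\int\mathcal N(x^t;\,u_{\mathcal S}+v,\,\sigma_t^2I)\,\rho_\zeta(du).$$
Here $v$ is added to each residue. The measure $\rho_\zeta$ is the law of $U$ reweighted by $\exp\big((\langle\zeta,u_{\mathcal M}\rangle-|u_{\mathcal M}|^2/2)/\sigma_0^2\big)$ and normalized.

If $|\zeta-\zeta'|\le\sigma_0^2/(2\beta)$, then $\rho_{\zeta'}\ge e^{-1}\rho_\zeta$. If also $|v-v'|\le\sigma_t/\sqrt N$, joint convexity gives
$$\int\frac{q(x^t\mid v,\zeta)^2}{q(x^t\mid v',\zeta')}\,dx^t\le e\int\frac{q(x^t\mid v,\zeta)^2}{q(x^t\mid v',\zeta)}\,dx^t\le e\cdot e^{N|v-v'|^2/\sigma_t^2}\le e^2.$$

Partition the $v$-space and the $\zeta$-space into cubes of these two diameters. Put $s=\sqrt3+\sqrt{2\log(4(T+1)/\varepsilon)}$. The cells of $(t,y)$ are the products of

- a $v$-cube that meets the ball of radius $s\sigma_t$ around the first residue of $y$, and
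- a $\zeta$-cube that meets the ball of radius $\beta+\sigma_0\sqrt{12m/\varepsilon}$ around the origin.

By (4) and a union bound, $V$ lies in the first ball for every $t$, except with probability $\varepsilon/4$. By Markov's inequality, $\zeta$ lies in the second ball except with probability $\varepsilon/4$. The number of cells is
$$H\le C_\varepsilon(s\sqrt N)^3\le C_\varepsilon(N\log N)^{3/2}.$$
Proposition 3.2 with $\delta=\varepsilon/2$ completes the proof. ∎

### C.3 Theorem 4.2(b)

**Construction.** We give the chain a small random bend at every length scale. Number the residues $0,\dots,N-1$, with residue $0$ as the motif. Put
$$J=\lceil\log_2R\rceil,\qquad\lambda=\log^2N,\qquad f_k(j)=(1-j/2^k)_+.$$
Let $A$ be uniform on the sphere of radius $R$, and let $G_0,\dots,G_{J-1}$ be standard Gaussians in $\mathbb R^3$, all independent. Define
$$Z'_j=f_J(j)A+\frac1\lambda\sum_{k<J}2^k\big(f_{k+1}(j)-f_k(j)\big)G_k.$$
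Then $Z'_0=A$. Set $Z_0=A$, and for $j\ge1$ set
$$Z_j=Z'_j-\frac1{N-1}\sum_{i\ge0}Z'_i.$$
The chain $Z$ is centered, and its law is rotation-invariant.

The bonds of $Z'$ are at most $1+\sum_k|G_k|/(2\lambda)$. By (4), this is at most $2$ with probability at least $1-1/N$. Since $Z'_j=0$ for $j\ge2^J$, on this event
$$\sum_j|Z'_j|\le2^J(2^J+1)\le5(N-1),$$
where we used $2^J\le2\sqrt N$. So the bonds of $Z$ are at most $7$.

**Nearby motifs give similar noisy scaffolds.** Take $W=A$. Fix motifs $a,a'$, put $d=a-a'$, and fix $0\le k\le J$. Change $A$ from $a'$ to $a$, and subtract $\lambda2^{-i}d$ from $G_i$ for each $k\le i<J$.

The sum telescopes, so $Z'_j$ changes by $f_k(j)d$. The resulting change in $Z_{\mathcal S}$ has squared norm at most
$$\Big(2^k+\frac{4^k}{N-1}\Big)|d|^2\le2^{k+1}|d|^2.$$
Writing $X^t=Z_{\mathcal S}+\sigma_t\xi$, we cancel this change by shifting $\xi$.

Thus $q(x^t\mid a)$ and $q(x^t\mid a')$ are images, under one map, of two Gaussian laws for $(G,\xi)$ with identity covariance. The squared distance between their means is at most
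$$\Theta=\big(2\lambda^24^{-k}+2^{k+1}\sigma_t^{-2}\big)|d|^2.$$
Data processing for the $\chi^2$-divergence gives $\int q(x^t\mid a)^2/q(x^t\mid a')\,dx^t\le e^{\Theta}$.

Let $s_t=\min\{\max(\sigma_t,1),R\}$, and choose $k$ with $2^k\le s_t^{2/3}<2^{k+1}$. Since $\sigma_t\ge\min(\sigma_0,1)\,s_t$, we get $\Theta\le C\lambda^2s_t^{-4/3}|d|^2$. Property 1 of Proposition 3.2 therefore holds for cells of diameter $c\,s_t^{2/3}/\lambda$.

**Counting cells.** By (4), with probability at least $1-\varepsilon/2$ we have $|A-Y^t|\le C_\varepsilon\sigma_t\sqrt{\log N}$ for every $t$. Given $Y^t$, this confines $A$ to a spherical cap of diameter at most $C_\varepsilon s_t\sqrt{\log N}$, possibly the whole sphere. Such a cap can be partitioned into
$$H\le C_\varepsilon\left(\frac{s_t\sqrt{\log N}}{s_t^{2/3}/\lambda}\right)^2\le C_\varepsilon R^{2/3}\log^5N$$
cells of the required diameter. Proposition 3.2 with $\delta=\varepsilon/2$ completes the proof. ∎
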